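# Four Moments, but Not Three, Determine Generic Polynomial Conformation Manifolds in the Shell Model of Cryo-EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-matching methods such as Multi-CryoGAN reconstruct a flexible molecule without assuming that it has finitely many states. We ask when the data exclude conformations that the molecule never adopts. We work in the band-limited spherical-shell model, with unknown uniform orientations and Gaussian noise of level $\sigma$. Three image moments do not suffice: apart from a single spherical volume, every conformation distribution shares them with a continuous motion through any prescribed interpolation of its states. Four moments suffice when the conformations come from a generic polynomial generator, of any latent dimension, and there are enough shells ($5\sqrt{KL}+27$ for $K$ discrete states of bandlimit $L$). They then confine every competing distribution to the true manifold. In this setting, the number $Q$ of images needed to exclude spurious conformations scales exactly as $\sigma^8$. For discrete states, the spurious mass that cannot be excluded is of exact order $\min(1,\sigma^4/\sqrt Q)$. The geometry that defeats three moments also has a benefit: over continuous generators, the population loss on three cumulants has no spurious local minimum.

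**Keywords:** Cryo-EM, Continuous heterogeneity, Distribution matching, Method of moments, Sample complexity

## 1 Introduction

Cryo-electron microscopy (Cryo-EM) records noisy projections of many copies of a molecule, each in an unknown orientation and an unknown conformation. A reconstruction of a flexible molecule is often presented as a movie, whose frames are read as states of a biological mechanism. It therefore matters whether the images really exclude the frames that do not occur.

Gupta *et al.* [10] introduced Multi-CryoGAN, which trains a generator of conformations until its simulated images have the distribution of the data. The method is not told whether the heterogeneity is discrete or continuous. On a molecule with two states, it assigns about 5% of its latent space to a transition that does not exist. The guarantee in [10] cannot bound such errors. It requires the two image distributions to be exactly equal, and it requires the generated conformations to be discrete too.

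In strong noise, a finite dataset reveals only the first few moments of the images, since a moment of order $r$ costs about $\sigma^{2r}$ images [3]. For a molecule known to be rigid, the relevant order is three [2, 3, 8]. In this paper, we find the order when nothing is assumed about the competing distribution beyond boundedness and the bandlimit. All results concern the shell model with uniform orientations.

- Three moments cannot distinguish a nonspherical rigid molecule, or a set of discrete states, from a continuous motion (Theorem 2). For the same reason, matching three cumulants with a continuous generator has no spurious local minimum (Theorem 1).
- For a generic polynomial generator and enough shells, four moments determine the conformation manifold, and we describe exactly what they determine along it (Theorem 3). Generic discrete states and their weights are recovered stably (Theorem 4).
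- Under the same assumptions, excluding spurious conformations takes order $\sigma^8$ images, with matching upper and lower rates in the discrete case (Theorem 5).

## 2 Related Work

**Moments in Cryo-EM.** Kam [11] described the information in the second moment. Bandeira *et al.* [3] related sample complexity to moment order and studied rigid molecules and mixtures with a fixed number of states. Fan *et al.* [8] analyzed third moments and the high-noise likelihood. Balanov *et al.* [2] recently proved that three moments determine a generic single volume in the shell model, under an assumption on the shells. In these works, the competitors belong to the same finite-dimensional family as the truth. To our knowledge, the moment order against arbitrary competitors was not known, even for a rigid molecule.

**Reliability of Heterogeneous Reconstructions.** With known poses, the conformational covariance can be estimated from second moments [12]. Recent studies examine the identifiability of weights on candidate structures [13, 14] and the local stability of distribution matching [16]. A continuous generator must produce transitions between separated modes [17]. That is a limit of the architecture, whereas our lower bound applies to every method.

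**Tools from Optimization and Mixture Models.** Lemma 1 is essentially due to Ahmadi and Zhang [1]. Escaping a critical point by splitting a component is familiar from [5, 18]. Nonnegative polynomials are a standard way to locate the support of a measure [7, 15], and the exponent $1/4$ for overfitted mixtures goes back to Chen [6]. Our task is to build such a polynomial in degree four, through projections at unknown angles. The induction that does so is a downward variant of frequency marching [3, 4].

## 3 Background and Preliminaries

### 3.1 Image-Formation Model

Let $\mathcal H_l$ be the real spherical harmonics of degree $l$. A conformation is represented by its real Fourier (Hartley) transform on $S$ shells, with angular bandlimit $L\ge2$. It is thus an element of
$$X=\bigoplus_{l=0}^L\mathcal H_l^S,$$
which carries the $L_2$ norm and the natural action of $O(3)$. We write $x_l$ for the component of degree $l$, $x_{l,s}$ for its part on shell $s$, and $x_{\ge l}$, $x_{>l}$ for the corresponding groups of components.

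By the Fourier-slice theorem, the projection $\Pi$ restricts each shell to its equator. The data are
$$y^q=\Pi R^qx^q+\sigma n^q,\qquad q=1,\dots,Q. \tag{1}$$
Here, $R^q$ is uniform on $SO(3)$, $n^q$ is standard Gaussian, $\sigma\ge1$ is known, and all variables are independent. A fixed radial contrast transfer function that is nonzero on the shells is absorbed into $x$. There are no shifts. Since $\Pi$ ignores the reflection in the equatorial plane, we may equally take $R$ uniform on $O(3)$.

**Stochastic Modeling.** Fix a closed ball $\Omega\subset X$ centered at $0$. A *landscape* is a probability measure on $\Omega$. Two landscapes are identified if they induce the same measure on $X/O(3)$, and $\mathrm{WD}_2$ is the quadratic Wasserstein distance on this quotient. The $x^q$ follow a true landscape $\mu^*$ supported in the interior of $\Omega$.

### 3.2 Polynomial Discriminators

The image moments of a landscape are
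$$M_r(\mu)=\int m_r\,d\mu,\qquad m_r(x)=\mathbb E_R\big[(\Pi Rx)^{\otimes r}\big].$$
An *observable* of degree at most $r$ is a function $\Phi(x)=\mathbb E_R[D(\Pi Rx)]$, where the discriminator $D$ is a real polynomial of degree at most $r$. Observables are $O(3)$-invariant. Two landscapes have the same first $r$ moments exactly when all such observables have the same integrals.

Let $u_m(x)\in\mathbb C^S$ be the $m$th angular Fourier coefficient of $\Pi x$, for $m\geq 0$. It depends only on $x_m,x_{m+2},\dots$. Schur orthogonality gives
$$\mathbb E_R\big[u_{m,s}(Rx)\overline{u_{m,t}(Rx)}\big]=\sum_{l\ge m}c_{lm}\langle x_{l,s},x_{l,t}\rangle,\qquad c_{mm}>0. \tag{2}$$
This system is triangular. Hence, every $\langle x_{l,s},x_{l,t}\rangle$ is a quadratic observable, and $M_2$ determines the second moment of $Rx$ in $X$. This is Kam's theorem [11].

## 4 Matching Three Moments

Both results of this section rest on one property of cubic polynomials.

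**Lemma 1** (cf. [1]). *Let $V$ be a polynomial of degree at most three on a Euclidean space. The set $\mathcal C(V)=\{x:\nabla V(x)=0,\ \nabla^2V(x)\succeq0\}$ is convex, and $V$ is constant on its affine hull.*

*Proof.* The Hessian $H=\nabla^2V$ is affine. For $x,x'\in\mathcal C(V)$ and $h=x'-x$,
$$0=\nabla V(x')-\nabla V(x)=\tfrac12\big(H(x)+H(x')\big)h.$$
Both matrices are positive semidefinite, so $H(x)h=H(x')h=0$. Thus $\nabla V=0$ and $H\succeq0$ along the segment. Finally, the polynomial map $\nabla V$ vanishes on a convex set, and hence on its affine hull. $\square$

### 4.1 Optimization Landscape

As in [10], consider a continuous generator $G:[0,1]\to X$ with a uniform latent variable. Let $\kappa_1(G)$ be the mean of its images, and let $\kappa_2(G),\kappa_3(G)$ be their central moments. Let $\kappa_r^*$ be the same quantities for $\mu^*$. For weights $\beta_r>0$, set
$$\mathcal L(G)=\sum_{r=1}^3\beta_r\|\rho_r\|^2,\qquad \rho_r=\kappa_r(G)-\kappa_r^*. \tag{3}$$
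The Gaussian noise cancels in each $\rho_r$, so we compute with noiseless images.

**Theorem 1.** *Let $\mu^*$ be any landscape. If the first derivative of $\mathcal L$ on $C([0,1];X)$ vanishes at $G$ and its second derivative is positive semidefinite, then $\mathcal L(G)=0$. In particular, every local minimum is global.*

*Proof.* Write $m=(m_1,m_2,m_3)$ and $\mathcal L(G)=\mathcal F\big(\int_0^1m(G(z))\,dz\big)$, where $\mathcal F$ is a polynomial. Let $V(x)=\langle\nabla\mathcal F,m(x)\rangle$, with $\nabla\mathcal F$ taken at the moments of $G$. Then $V$ is an invariant polynomial of degree at most three.

The first derivative of $\mathcal L$ in a direction $h$ is $\int\nabla V(G)\cdot h$. The second is $\int\nabla^2V(G)[h,h]+O(\|h\|_{L_1}^2)$. Concentrating $h$ on short intervals shows that $G(z)\in\mathcal C(V)$ for every $z$. By invariance, all the $RG(z)$ lie in $\mathcal C(V)$.

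Let $\bar x$ be the mean of $RG(z)$, and let $U$ be the range of its covariance. Define $\bar x^*$ and $U^*$ likewise for $\mu^*$. By Lemma 1, $\bar x\in\mathcal C(V)$ and $V$ is constant on $\bar x+U$. Since $\bar x$ is rotation invariant, the parts of $V(\bar x+h)$ of degree two and three in $h$ are
$$V^{(r)}(h)=2\beta_r\langle\rho_r,m_r(h)\rangle,\qquad r=2,3.$$
Both vanish on $U$, and $V^{(2)}\ge0$ on $X$. Therefore,
$$2\beta_r\|\rho_r\|^2=-\int V^{(r)}(x-\bar x^*)\,d\mu^*(x),\qquad r=2,3. \tag{4}$$

For $r=2$, this gives $\rho_2=0$. Kam's theorem, applied to the centered landscapes, then gives $U^*=U$. Hence the right side of (4) vanishes for $r=3$, and $\rho_3=0$. Now $V$ equals $2\beta_1\langle\rho_1,m_1(\cdot)\rangle$ and has a critical point, so it is zero. Evaluating it at $\bar x-\bar x^*$ gives $\rho_1=0$. $\square$

The conclusion fails for constant generators, which correspond to the single volume of CryoGAN [9]. Take a true volume $x^*$ whose shells lie in $\mathcal H_2$ and span it. The first two terms of (3) vanish exactly at the volumes $(Ox^*_s)_s$ with $O\in O(\mathcal H_2)$. If the third term also vanishes, then $O$ preserves $\int h^3$. The maximizers of this form on the unit sphere are a round copy of $\mathbb{RP}^2$ that spans $\mathcal H_2$, so $O$ comes from a rotation and $\det O=1$. For small $\beta_3$, there is thus a local minimum of positive loss near the component $\det O=-1$.

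### 4.2 Spurious Conformations

Let $E$ be the affine hull of all rotated and reflected conformations in the support of $\mu^*$. It contains every linear interpolation between two true conformations, in any relative orientation. It is a point only if $\mu^*$ is a single spherically symmetric volume.

**Theorem 2.** *Let $I\subset E\cap\operatorname{int}\Omega$ be a nondegenerate segment, and let $\eta>0$. There is a continuous piecewise-linear generator $[0,1]\to\Omega$ whose landscape*

1. *has the same first three moments as $\mu^*$;*
2. *has no atom in $X/O(3)$ and gives positive mass to $I$;*
3. *has mass at least $1-\eta$ within distance $\eta$ of the orbits of the true conformations.*

*Proof.* Let $N$ be the set of points of $E\cap\operatorname{int}\Omega$ at distance less than $\eta$ from these orbits. Let $M^*=\int m\,d\mu^*$. Since $m$ is polynomial and $N$ is open in $E$, the sets $m(N)$ and $m(E)$ have the same affine hull. Interiors below are relative to this hull.

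We claim that $M^*$ is interior to $\operatorname{conv}m(N)$. Otherwise, a supporting hyperplane gives an observable $V$ of degree at most three, nonconstant on $E$, with $V\ge\int V d\mu^*$ on $N$. Equality must hold on the support of $\mu^*$, and hence on its orbits. All these points are local minima of $V|_E$, and their affine hull is $E$. This contradicts Lemma 1.

We can thus choose $x^1,\dots,x^J\in N$ such that $M^*$ is interior to the convex hull of the $m(x^j)$. Take a polygonal path in $E\cap\operatorname{int}\Omega$ that contains $I$ and visits every $x^j$. Let $\nu_j$ spread mass $1-\tau$ uniformly on an arc of length $\tau$ at $x^j$, and mass $\tau$ uniformly on the whole path. As $\tau\to0$, the moments of $\nu_j$ tend to $m(x^j)$. For small $\tau\le\eta$, some convex combination of the $\nu_j$ therefore has moments $M^*$ and satisfies 3.

This combination has a positive piecewise-constant density along the path. It is therefore the landscape of a piecewise-linear parameterization. It has no atom because an orbit lies in a sphere, which meets each edge at most twice. $\square$

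Theorem 2 needs no genericity. It applies even to a rigid molecule, because the unknown orientation makes $E$ nontrivial. For a molecule with two states, a sufficiently light bridge between them can be compensated exactly, up to order three, by slight flexibility of the states.

## 5 Theoretical Guarantee of Recovery

### 5.1 Parameterization of the Conformation Manifold

The latent space is $\mathcal Z=\{1,\dots,K\}\times\mathbb R^p$, with $K$ sheets of dimension $p\ge0$. Fix $d\ge1$. Let $W_r$ be the real functions on $\mathcal Z$ that, on each sheet, are polynomials of degree at most $rd$ in each variable. A *polynomial generator* is an element $G\in W_1\otimes X$. Its conformation manifold is
$$\mathcal M=\{RG(z):R\in O(3),\ z\in\mathcal Z\}.$$
The case $p=0$ describes $K$ discrete states. Throughout Sections 5, 6 and 8, we assume that
$$S\ \ge\ 5\sqrt{KL(2d+1)^p}+27\lambda^p,\qquad\lambda=2+2\ln(d+1). \tag{5}$$
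This allows far fewer shells than the bandlimit. *Generic* means outside a proper algebraic subset of $W_1\otimes X$.

**Notations and Preliminaries.** Let $\mathcal P_e$ be the complex homogeneous polynomials of degree $e$ in $v=(v_1,v_2)$, with the $L_2$ norm of the uniform probability on the unit sphere of $\mathbb C^2$. We use the classical spinor description of harmonics. Regard $h\in\mathcal H_l$ as a homogeneous harmonic polynomial, and set
$$\hat h(v)=h\Big(\tfrac12(v_1^2-v_2^2),\,-\tfrac i2(v_1^2+v_2^2),\,-v_1v_2\Big).$$
This identifies $\mathcal H_l\otimes\mathbb C$ with $\mathcal P_{2l}$. Rotations act by $\hat h\mapsto\hat h\circ U$ with $U\in SU(2)$. Real harmonics satisfy
$$\hat h(jv)=(-1)^l\,\overline{\hat h(v)},\qquad j(v_1,v_2)=(-\bar v_2,\bar v_1). \tag{6}$$
On the complex projective line $\mathbb P^1$, the map $j$ is the antipodal map. Moreover, $u_l(h)=\hat h(1,0)$. Hence, for a uniform rotation, there is one uniform unit vector $v$ such that
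$$u_l(Rx)=\hat x_l(v)+(\text{terms in }x_{l+2},x_{l+4},\dots)\qquad\text{for all }l. \tag{7}$$

The extra terms are absent for the two *top* degrees, $x_{\rm top}=(x_L,x_{L-1})$. Write $B=\hat G_L$ and $B'=\hat G_{L-1}$. We homogenize each latent variable, in degree $rd$ for $W_r$, and let $\bar{\mathcal Z}=\{1,\dots,K\}\times(\mathbb P^1)^p$. A finite point $z$ is given the coordinates $(1,z_i)$. Then $B$ and $B'$ are vectors of $S$ forms on $\mathbb P^1\times\bar{\mathcal Z}$. Let $\mathcal B$ be the space of bilinear forms $b$ on $\mathbb C^S\times\mathbb C^S$ with $b(B,B')\equiv0$.

Finally, let $\mathcal O_l$ be the even observables of degree at most four that depend only on $x_{\ge l}$. They are invariant under $\Gamma=O(3)\times\{\pm1\}$. This group acts on $x_{\rm top}$ by the pairs $(\pm R,\pm R)$, with $R\in SO(3)$ and independent signs.

The following algebraic facts are proved in Section 8.

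**Proposition 1.** *Under (5), a generic $G$ has the following properties.*

(a) *The products $B_sB'_t$, $B_sB_t$ and $B'_sB'_t$ span $\mathcal P_{4L-2}\otimes W_2$, $\mathcal P_{4L}\otimes W_2$ and $\mathcal P_{4L-4}\otimes W_2$, respectively.*

(b) *The vectors $B$ and $B'$ vanish nowhere, and $B$ embeds $\mathbb P^1\times\bar{\mathcal Z}$ in $\mathbb P^{S-1}$. If nonzero vectors $u,u'$ satisfy $b(u,u')=0$ for all $b\in\mathcal B$, then $u\propto B(P)$ and $u'\propto B'(P)$ for a common point $P$.*

(c) *For each $w\in W_2$, some linear combination $e_w$ of the $\langle x_{L,s},x_{L,t}\rangle$ satisfies $e_w\circ G=w$. Some homogeneous cubic observable $\Psi$ satisfies $\Psi\circ G=1$.*

(d) *For $l\le L-2$ and $g\in W_3\otimes\mathcal H_l^S$, there is $\Phi\in\mathcal O_l$ of the form*
$$\Phi(x)=\langle x_l,F(x_{>l})\rangle+\Phi_0(x_{>l}),\qquad F\circ G_{>l}=g. \tag{8}$$
*Here, $F$ is $\Gamma$-equivariant and $\Phi_0$ is $\Gamma$-invariant.*

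(e) *If $p=0$, the differentials at $G_{\rm top}(k)$ of the maps $x_{\rm top}\mapsto b(\hat x_L,\hat x_{L-1})$, $b\in\mathcal B$, have a common kernel of real dimension at most five, for each $k$.*

From now on, $G$ has these properties.

### 5.2 Continuous Conformations

We first recover the top degrees. Let $\mathcal N$ be the cone of all pairs
$$\big(tRG_L(\zeta),\ t'RG_{L-1}(\zeta)\big),\qquad t,t'\in\mathbb R,\quad R\in SO(3),\quad\zeta\in\bar{\mathcal Z}\text{ real}.$$
Define $V_0(x)=\sum_b\|b(\hat x_L,\hat x_{L-1})\|^2$, where $b$ runs over a basis of $\mathcal B$. By (7), $V_0\in\mathcal O_{L-1}$.

**Lemma 2.** *The zero set of $V_0$ is $\mathcal N\cup\{x_L=0\}\cup\{x_{L-1}=0\}$. There is $V_1\in\mathcal O_{L-1}$ that is nonnegative on this set and vanishes there exactly on $\Gamma G_{\rm top}(\mathcal Z)$. At the points of $\mathcal N$ with $\zeta=z\in\mathcal Z$,*
$$V_1=\vartheta(z)(t^2-t'^2)^2+(t^2-1)^2,\qquad\vartheta(z)>0. \tag{9}$$

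*Proof.* The three sets clearly lie in $\{V_0=0\}$. Conversely, suppose that $V_0(x)=0$, $x_L\ne0$ and $x_{L-1}\ne0$. By (b), for all but finitely many $[v]\in\mathbb P^1$, there is a point $P(v)$ with
$$\hat x_L(v)\propto B(P(v)),\qquad\hat x_{L-1}(v)\propto B'(P(v)).$$
Since $B$ is an embedding, $P$ extends to a morphism $(\psi,\zeta)$ from $\mathbb P^1$ to one sheet of $\mathbb P^1\times\bar{\mathcal Z}$. Represent its components by coprime pairs of forms, of degrees $n_0,\dots,n_p$. The entries of $B(\psi,\zeta)$ have no common zero, so $\hat x_L$ is a polynomial multiple of this vector. Comparing degrees,
$$2Ln_0+d(n_1+\dots+n_p)\le2L.$$

By (6) and the injectivity of $B$, we have $\psi\circ j=j\circ\psi$ and $\zeta\circ j=\bar\zeta$. As $j$ has no fixed point, $\psi$ is not constant. Hence $n_0=1$, and $\zeta$ is constant and real. A Möbius map that commutes with the antipodal map is given by some $U\in SU(2)$. Comparing degrees again, $\hat x_L=tB(U\cdot,\zeta)$ and $\hat x_{L-1}=t'B'(U\cdot,\zeta)$ with constant $t,t'$. These constants are real by (6), so $x_{\rm top}\in\mathcal N$.

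We now build $V_1$. For $w\in W_2$, property (a) gives a quadratic form $q_w$ with $q_w(B)=wP_0$, where $P_0\in\mathcal P_{4L}$ is a fixed form of norm one. On $\mathcal N$,
$$\operatorname{Re}\big\langle q_w(\hat x_L),q_{w'}(\hat x_L)\big\rangle=t^4\,w(\zeta)w'(\zeta). \tag{10}$$
Let $a_w=\|q_w(\hat x_L)\|^2$. Define $a'_w$ in the same way from $B'$, and $c_w$ from a bilinear form in $(B,B')$. These nonnegative observables equal $t^4w^2$, $t'^4w^2$ and $t^2t'^2w^2$ on $\mathcal N$. Also, $c_w=0$ if $x_L=0$ or $x_{L-1}=0$.

On $\mathcal N$, the observable $\int|\hat x_L|^4$ equals $t^4\sum_iw_i^2$ for finitely many $w_i\in W_2$. To see this, expand the $B_sB_t$ in an orthonormal basis of $\mathcal P_{4L}$ and take real and imaginary parts. The sum $\sum_i w_i^2$ is positive by (b). Similarly, $\int|\hat x_{L-1}|^4=t'^4\sum_iw_i'^2$. Set
$$Y=\int|\hat x_L|^4+\int|\hat x_{L-1}|^4+\sum_i(a'_{w_i}-2c_{w_i})+\sum_i(a_{w'_i}-2c_{w'_i}),$$
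$$V_1=AY+a_1-2e_1+1,$$
where $A>0$ and the subscript of $a_1,e_1$ is the constant function $1\in W_2$.

On $\mathcal N$, we have $Y=(t^2-t'^2)^2\big(\sum_iw_i^2+\sum_iw_i'^2\big)$. The term $a_1-2e_1+1$ equals $(t^2-1)^2$ at finite $\zeta$, and equals $1$ at infinity. This gives (9) and the claim on $\mathcal N$. On the two remaining sets, $Y\ge c\|x_{\rm top}\|^4$ and $|e_1|\le C\|x_{\rm top}\|^2$. Thus $V_1>0$ there when $A$ is large. $\square$

**Theorem 3.** *Assume (5) and let $G$ be generic. Let $\mu^*=G_\#\pi^*$ for an arbitrary latent distribution $\pi^*$. A landscape $\mu$ has the same first four moments as $\mu^*$ if and only if $\mu=G_\#\pi$ up to $O(3)$, where*
$$\int w\,d\pi=\int w\,d\pi^*\qquad\text{for all }w\in W_4. \tag{11}$$
*In particular, such a landscape gives no mass to conformations outside $\mathcal M$.*

*Proof.* For $r\le4$, the entries of $m_r\circ G$ lie in $W_4$. This proves sufficiency.

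Conversely, suppose that the moments agree, and let $x\sim\mu$. Then $\mathbb EV_0(x)=\mathbb EV_1(x)=0$. By Lemma 2, almost surely $x_{\rm top}=\gamma G_{\rm top}(z)$ for some $(\gamma,z)\in\Gamma\times\mathcal Z$. By (b), this pair is unique, and hence a Borel function of $x$. Let $\pi$ be the law of $z$. The observables (10) give (11), because products of elements of $W_2$ span $W_4$.

We next descend through the degrees. Suppose that $x_{>l}=\gamma G_{>l}(z)$ almost surely, where $l\le L-2$. Take $\Phi$ from (d) with $g=G_l$. Equivariance gives $F(x_{>l})=\gamma G_l(z)$, so
$$\|x_l\|^2-2\Phi(x)=\|x_l-\gamma G_l(z)\|^2-w(z),\qquad w=\|G_l\|^2+2\Phi_0\circ G_{>l}\in W_4 .$$
The left side is an observable, and its integral under $\mu^*$ is $-\int w\,d\pi^*$. By (11), $\mathbb E\|x_l-\gamma G_l(z)\|^2=0$.

By induction, $x=\chi RG(z)$ almost surely, with $R\in O(3)$ and $\chi=\pm1$. The cubic observable of (c) satisfies $\Psi(x)=\chi$ and has mean $1$. Hence $\chi=1$ almost surely. $\square$

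The competitor in Theorem 3 need not be low-dimensional, smooth or polynomial. The required order is four whatever the latent dimension. Along the manifold, (11) is exactly what is recovered. Finer features of the latent distribution, such as the endpoints of a motion, are in general not determined at this order.

### 5.3 Discrete Conformations

Let $\Delta(\mu,\mu^*)=\max_{r\le4}\|M_r(\mu)-M_r(\mu^*)\|$.

**Theorem 4.** *Let $S\ge5\sqrt{KL}+27$, and let $f^1,\dots,f^K\in\Omega$ be generic. There is an observable $V$ of degree at most four that vanishes on the union $\mathcal M$ of their orbits and satisfies $V\ge\operatorname{dist}^2(\cdot,\mathcal M)$ on $\Omega$. Moreover, for every $\mu^*$ supported on these states and every landscape $\mu$,*
$$\mathrm{WD}_2^2(\mu,\mu^*)\le C\,\Delta(\mu,\mu^*), \tag{12}$$
*where $C$ depends only on the states and on $\Omega$.*

*Proof.* Here $p=0$ and $f^k=G(k)$. Let $d_l(x)$ be the distance from $x_{\ge l}$ to $\bigcup_k\Gamma f^k_{\ge l}$. We prove two statements by downward induction on $l\le L-1$.

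- **Interpolation.** Elements of $\mathcal O_l$ realize arbitrary values at the $f^k_{\ge l}$, together with arbitrary gradients normal to their orbits.
- **Growth.** Some $V^{[l]}\in\mathcal O_l$ vanishes at the $f^k$ and satisfies $V^{[l]}\ge d_l^2$ on $\Omega$.

*The top degrees.* Let $T_k$ be the tangent space of $\mathcal N$ at $f^k_{\rm top}$. It is the orthogonal sum of three rotation directions and the two scaling directions $t,t'$. It therefore equals the kernel in (e), which is also the kernel of the Hessian of $V_0$.

Let $\mathcal J$ be the span of the observables
$$\operatorname{Re}\big\langle b(\hat x_L,\hat x_{L-1}),\,b'(\hat x_L,\hat x_{L-1})\big\rangle,\qquad b\in\mathcal B,\quad b'\text{ any bilinear form}.$$
They vanish wherever $V_0$ does. By (a), the second factor can be prescribed freely at the $K$ states. Thus a tuple $(\delta_k)_k$ is orthogonal to all their gradients exactly when $\delta_k\in T_k$ for each $k$. In other words, the gradients of $\mathcal J$ at the states fill $\bigoplus_kT_k^\perp$.

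If $w$ is the indicator of state $k$, then $a_w,a'_w,e_w$ restrict to $t^4,t'^4,t^2$ on the $k$th cone, and to zero on the others. Their triples of value and first derivatives at $t=t'=1$ are $(1,4,0)$, $(1,0,4)$ and $(1,2,0)$. These are independent. Together with $\mathcal J$, this proves interpolation.

By (9), the gradient of $V_1$ at $f^k_{\rm top}$ lies in $T_k^\perp$. Add an element of $\mathcal J$ to cancel these gradients, and call the result $\tilde V_1$. By (9), its Hessian is positive definite on the scaling directions. Within the normal space of the orbit, these directions form the kernel of the semidefinite Hessian of $V_0$. For large $A$, the Hessian of $\tilde V_1+AV_0$ is therefore positive definite on that normal space.

By invariance, $\tilde V_1+AV_0\ge c\,d_{L-1}^2$ on an open neighborhood of the orbits, and this persists if $A$ increases. On the compact remainder of the ball, $\tilde V_1>0$ wherever $V_0=0$. Increasing $A$ makes the sum positive there. Rescaling proves growth.

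*The inductive step.* Let $l\le L-2$. By (d), an observable of the form (8) realizes any prescribed gradients in $x_l$. Its full gradient is normal to the orbits, by invariance. The remaining discrepancy in values and gradients can thus be removed by interpolation in $\mathcal O_{l+1}$.

For growth, choose (8) with $F(f^k_{>l})=f^k_l$. Choose $\Theta\in\mathcal O_{l+1}$ with the same values and gradients at the states as the invariant polynomial $\|F\|^2+2\Phi_0$. Their difference is $O(d_{l+1}^2)$ on $\Omega$. For large $A$,
$$\|x_l\|^2-2\Phi+\Theta+AV^{[l+1]}\ \ge\ \|x_l-F(x_{>l})\|^2+d_{l+1}^2\ \ge\ c\,d_l^2 .$$
The last inequality holds because $F$ is equivariant and Lipschitz on the ball. The left side lies in $\mathcal O_l$ and vanishes at the states. Rescaling completes the induction.

*The sign and the weights.* Choose $\Theta\in\mathcal O_0$ with the same values and gradients as $\Psi$ at the states. Then $\Theta-\Psi$ vanishes to second order on $\mathcal M$ and equals $2$ on $-\mathcal M$. For large $A$, a multiple of $\Theta-\Psi+AV^{[0]}$ is the required $V$. It follows that
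$$\int\operatorname{dist}^2(x,\mathcal M)\,d\mu\le\int V\,d(\mu-\mu^*)\le C\Delta .$$

Partition $\Omega$ into cells $\Omega_k$ according to the nearest orbit in $\mathcal M$. Take $\Theta_k\in\mathcal O_0$ with value $1$ at $f^k$, value $0$ at the other states, and zero gradients. Then $|\Theta_k-\mathbf 1_{\Omega_k}|\le C\operatorname{dist}^2(\cdot,\mathcal M)$, so $|\mu(\Omega_k)-\mu^*(\Omega_k)|\le C\Delta$. Moving each point to its nearest orbit and then correcting the weights proves (12). $\square$

A single quartic discriminator thus penalizes every departure from the true states, without any pose being estimated.

## 6 Sample Complexity

A *confidence rule* maps the dataset to a set $\mathcal S$ of landscapes that contains the true one with probability at least $0.95$, whatever the true one is. The members of $\mathcal S$ are the reconstructions that the rule cannot exclude.

**Theorem 5.** *Let $\mu^*$ be as in Theorem 3, and set $\varepsilon=\sigma^4/\sqrt Q$. The constants and the function $\theta$ below may depend on $G$, $\mu^*$ and $\Omega$, but not on $\sigma$ or $Q$.*

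1. *There is a confidence rule, which uses only $\sigma$ and $\Omega$, such that with probability at least $0.95$ every $\mu\in\mathcal S$ satisfies $\int\operatorname{dist}^2(x,\mathcal M)\,d\mu\le\theta(\varepsilon)$, where $\theta(\varepsilon)\to0$ as $\varepsilon\to0$. If $p=0$, then also $\mathrm{WD}_2^2(\mu,\mu^*)\le C\varepsilon$.*
2. *For every confidence rule, with probability at least $0.9$, some $\mu\in\mathcal S$ puts mass at least $c\min(1,\varepsilon)$ at distance at least $c$ from $\mathcal M$. If $p=0$ and two states have positive weight, this mass can be placed on the segment between them.*

*Proof.* Empirical averages of Hermite tensors give unbiased estimates $\widehat M_r$ with $\mathbb E\|\widehat M_r-M_r\|^2\le C\sigma^{2r}/Q$, uniformly over landscapes. Let $\mathcal S$ consist of the $\mu$ with $\max_{r\le4}\|M_r(\mu)-\widehat M_r\|\le C'\varepsilon$. For large $C'$, this is a confidence rule by Chebyshev's inequality.

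When $\mu^*\in\mathcal S$, all members satisfy $\Delta(\mu,\mu^*)\le2C'\varepsilon$. The landscapes form a weakly compact set, on which $\Delta(\cdot,\mu^*)$ and $\int\operatorname{dist}^2(x,\mathcal M)\,d\mu$ are continuous. Theorem 3 therefore yields $\theta$, and Theorem 4 yields the rate for $p=0$.

For the lower bound, choose a segment $I\subset E\cap\operatorname{int}\Omega$ at positive distance from $\mathcal M$. One exists near the spherical mean $\bar x^*$, because $\inf_z\|G_L(z)\|>0$ by Proposition 1(b). In the discrete case, a suitable piece of the segment between two states also works. Let $\mu_1$ be the landscape given by Theorem 2, and let $\mu_\alpha=(1-\alpha)\mu^*+\alpha\mu_1$. Write $p_\alpha$ for the density of its noisy images.

We use the standard moment expansion of the $\chi^2$ divergence (see, e.g., [3]). Translate the images by their common mean, and let $\varphi$ be the noise density. Jensen's inequality gives $p_0\ge c\varphi$. Let $\rho_r$ be the difference of the $r$th central moments of the noiseless images under $\mu_1$ and $\mu^*$. Then $\rho_r=0$ for $r\le3$ and $\|\rho_r\|\le C^r$, so
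$$\chi^2(p_\alpha\|p_0)\le C\alpha^2\int\frac{(p_1-p_0)^2}{\varphi}=C\alpha^2\sum_{r\ge4}\frac{\|\rho_r\|^2}{r!\,\sigma^{2r}}\le\frac{C''\alpha^2}{\sigma^8}.$$
Take $\alpha=\min(1,c'\varepsilon)$ with $c'$ small. By Pinsker's inequality, the two laws of the whole dataset are within $0.05$ in total variation. Hence $\mu_\alpha\in\mathcal S$ with probability at least $0.9$ under $\mu^*$. $\square$

Spurious conformations can therefore be excluded asymptotically if and only if $Q/\sigma^8\to\infty$. For generic discrete states and $Q\ge\sigma^8$, the spurious mass that cannot be excluded at a small fixed distance is of order $\sigma^4Q^{-1/2}$. The best Wasserstein radius is of order $\sigma^2Q^{-1/4}$.

## 7 Conclusion

Passing from one volume to a generator of volumes has two effects in the shell model. It removes the spurious local minima of three-cumulant matching, and it makes three moments insufficient. For generic polynomial manifolds and enough shells, the fourth moment restores the guarantee, at a cost of order $\sigma^8$ images.

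The results assume uniform orientations, a common bandlimit on all shells, white noise and no shifts. We have not quantified how the constants depend on the molecule or the resolution. Theorem 1 concerns the cubic loss (3), so it says nothing about the training of quartic or neural discriminators. Whether four moments can be matched efficiently remains open.

## 8 Supplementary

### Products of Generic Polynomials

For each sheet $k$, fix degrees $e_k,e'_k\ge0$ with $|e_k-e'_k|\le2$. Let $\mathcal A$ consist of the complex functions that, on sheet $k$, are homogeneous polynomials of degree $e_k$ in $v$ and have degree at most $d$ in each $z_i$. Define $\mathcal A'$ likewise with $e'_k$. Let $\mathcal A\mathcal A'$ be the span of their products, and let $N$ be its dimension.

The *rank* of a linear functional $\Lambda$ on $\mathcal A\mathcal A'$ is the rank of the pairing $(f,f')\mapsto\Lambda(ff')$ on $\mathcal A\times\mathcal A'$. For $B\in\mathcal A^n$ and $B'\in\mathcal A'^n$, define the $n\times n$ matrix $T(\Lambda)=\big(\Lambda(B_sB'_t)\big)_{s,t}$.

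**Lemma 3.** *If $n\ge\sqrt N+12\lambda^p+1$, then generic $B,B'$ satisfy*
$$\operatorname{rank}T(\Lambda)\ge\min(\operatorname{rank}\Lambda,2)\qquad\text{for all }\Lambda .$$
*In particular, the products $B_sB'_t$ span $\mathcal A\mathcal A'$.*

*Proof.* Let $\Sigma_\rho$ be the set of functionals of rank $\rho$, and let $\kappa=6\lambda^p$. We first show that
$$\dim\Sigma_\rho\le\kappa\rho. \tag{13}$$
At a smooth point $\Lambda$ of $\Sigma_\rho$, let $I$ and $I'$ be the left and right kernels of the pairing. These kernels vary smoothly along $\Sigma_\rho$. Differentiating $\Lambda(ff')=0$ for $f\in I$ and $f'\in I'$ shows that every tangent vector annihilates $II'$. It suffices to bound the codimension of $II'$.

The pairing is block diagonal, so we may work on one sheet, where it has rank $\rho_k$. Set $v_1=1$ and order the monomials lexicographically. All but $\rho_k$ monomials of $\mathcal A$ on this sheet are leading monomials of elements of $I$, and likewise for $I'$. Hence a monomial with more than $2\rho_k$ factorizations into a monomial of $\mathcal A$ and one of $\mathcal A'$ is a leading monomial of $II'$.

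The number of factorizations is a product $r_0r_1\cdots r_p$, with one factor per variable. The factor $r_0$ takes each positive value for at most three exponents, because $|e_k-e_k'|\le2$. Each other factor takes each value in $\{1,\dots,d+1\}$ for at most two exponents. The number of monomials with at most $2\rho_k$ factorizations is thus at most
$$6\rho_k\Big(2\sum_{r=1}^{d+1}\frac1r\Big)^p\le\kappa\rho_k .$$
Summing over the sheets proves (13).

Now fix $i\in\{0,1\}$ and $\Lambda\in\Sigma_\rho$ with $\rho>i$. We can write $T(\Lambda)=ZZ'$, where $Z\in\mathbb C^{n\times\rho}$ and $Z'\in\mathbb C^{\rho\times n}$ are surjective linear functions of $B$ and $B'$. For $a\ge i$, the conditions $\operatorname{rank}Z=a$ and $\operatorname{rank}ZZ'\le i$ have codimension
$$(n-a)(\rho-a)+(a-i)(n-i).$$
If $a\le n-2\kappa$, this is at least $2\kappa(\rho-i)\ge\kappa\rho$. If $a>n-2\kappa$, it is at least $(n-2\kappa-1)(n-1)\ge N$. The remaining case $a=0<i$ has codimension $n\rho\ge\kappa\rho$. In every case, the codimension is at least $\dim\Sigma_\rho$.

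The triples $(\Lambda,B,B')$ with $\Lambda\in\Sigma_\rho$ and $\operatorname{rank}T(\Lambda)\le i$ therefore form a set of dimension at most that of the space of pairs $(B,B')$. Each nonempty fiber over a pair has positive dimension, since $\Lambda$ can be rescaled. The projection to the pairs thus lies in a proper algebraic subset.

Finally, $T$ is the transpose of the map $b\mapsto b(B,B')$. Its injectivity is the spanning statement. $\square$

### Proof of Proposition 1

Condition (5) allows Lemma 3 with any $n\ge\lfloor S/2\rfloor$ and any degrees up to $2L$. Real harmonics are Zariski dense in their complexification, so its conclusions hold for generic real generators. Splitting the shells into two halves gives the following statement:
$$\text{for }0\le e\le2L,\text{ the pairwise products of }S\text{ generic elements of }\mathcal P_e\otimes W_1\text{ span }\mathcal P_{2e}\otimes W_2. \tag{14}$$

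**Property (a).** This follows from (14) and from Lemma 3 with $n=S$ and degrees $2L$, $2L-2$.

**Property (b).** An evaluation functional has rank one, so $B(P)\otimes B'(P)\ne0$ at every point. A sum of evaluations at two distinct points has rank two. So does a nonzero directional derivative in an affine chart. Their images under $T$ have rank two, so $B$ separates points and tangent directions. It is therefore an embedding.

If $u\otimes u'\ne0$ is annihilated by $\mathcal B$, then it equals some $T(\Lambda)$. By Lemma 3, $\Lambda$ has rank one, so it lives on one sheet. Products of powers of linear forms, one for each factor $\mathbb P^1$, span the forms on that sheet. After changing coordinates in each factor and rescaling, we may thus assume that $\Lambda(1)=1$ in the affine chart. Rank one then gives $\Lambda(ff')=\Lambda(f)\Lambda(f')$. By induction on monomials, $\Lambda$ is the evaluation at a point $P$, as required.

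**Properties (c) and (d).** Each statement follows from the surjectivity of a linear map whose matrix is polynomial in $G$. The targets are $W_2$, $W_3$ and $W_3\otimes\mathcal H_l^S$. It is enough to find one generator for each map.

Choose $w_1,\dots,w_S\in W_1$ whose pairwise products span $W_2$ and for which $\sum_sw_sW_2=W_3$. The first condition is generic by (14). The second holds if the $w_s$ include the $2^p$ monomials with all exponents in $\{0,d\}$, and so is generic too.

For the first part of (c), take $G_{L,s}=w_sh$ with a fixed $h\ne0$. For the second part, let shell $s$ of $G$ be the constant $w_s$. The discriminators $u_{0,r}u_{0,s}u_{0,t}$ then give the triple products $w_rw_sw_t$, which span $W_3$.

For (d), consider the real span of the observables
$$\Phi(x)=\mathbb E_R\operatorname{Re}\Big[q(u_{l+1})\,\overline{u_{l+2,s}\,u_{l,r}}\Big](Rx),$$
where $q$ is a complex quadratic form. They lie in $\mathcal O_l$ and are affine in $x_l$. They thus have the form (8), and the invariance of $\Phi$ gives the stated symmetries of $F$ and $\Phi_0$.

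Take a generator with no component above degree $l+2$. Let $G_{l+2,s}=w_sh$ with $h\ne0$, and let $\hat G_{l+1}$ satisfy (14). For $w\in W_2$ and $h'\in\mathcal H_l$, choose $q$ such that $q(\hat G_{l+1})=w\,\hat h\,\hat h'$. By (7), for every $\delta\in\mathcal H_l^S$,
$$\big\langle\delta,F(G_{>l}(z))\big\rangle=w(z)w_s(z)\operatorname{Re}\int|\hat h|^2\,\hat h'\,\overline{\hat\delta_r}.$$
The real part of the integral is a positive-definite bilinear form in $(h',\delta_r)$. As $w,s,h',r$ vary, the maps $F\circ G_{>l}$ therefore span $W_3\otimes\mathcal H_l^S$.

**Property (e).** Let $p=0$ and $P=(v,k)$. Consider the linear combinations of the $B_s$ that vanish at $P$, and those of the $B'_s$ that vanish at $P$. We claim that, for generic $G$ and a dense set of $v$, their products span all elements of $\mathcal P_{4L-2}^K$ with a double zero at $P$.

Where $B(P)$ and $B'(P)$ are nonzero, this is a maximal-rank condition, and so is Zariski open in $(B,B',v)$. To satisfy it at one fixed $P$, let the first $S-1$ entries of both vectors vanish at $P$, and let the last entries be nonzero there. Divide the first $S-1$ entries by the corresponding linear form on sheet $k$, and apply Lemma 3. This proves the claim.

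Let $(\delta,\delta')$ lie in the kernel in (e). For each $v$, the matrix
$$\hat\delta(v)\otimes B'(P)+B(P)\otimes\hat\delta'(v)$$
is annihilated by $\mathcal B$, so it equals some $T(\Lambda)$. This $\Lambda$ annihilates the products considered above. For a dense set of $v$, it therefore depends only on the value and first derivatives at $P$. By Euler's identity, it is a directional derivative $\partial_\xi$ at $v$, with $\xi\in\mathbb C^2$. Comparing the two expressions for $T(\Lambda)$ gives, for some scalar $\alpha$,
$$\big(\hat\delta(v),\hat\delta'(v)\big)=\big(\partial_\xi B+\alpha B,\ \partial_\xi B'-\alpha B'\big)(P). \tag{15}$$

At every $v\ne0$, the right side is injective in $(\xi,\alpha)$. Indeed, if its first entry vanishes, then (b) forces $\xi=-\alpha v/(2L)$, and the second entry then vanishes only if $\alpha=0$. By continuity, (15) holds for all $v\ne0$, with unique holomorphic $\xi(v)$ and $\alpha(v)$.

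These functions are homogeneous of degrees one and zero. By Hartogs' theorem, they extend across the origin, so $\xi$ is linear and $\alpha$ is constant. The complexified kernel thus has dimension at most $4+1=5$. $\square$
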